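\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Concealed Capability in Fixed-Horizon Differential Games: An Exact Test for Deception and a Mean-Speed Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which differential games reward a player for hiding what it can do?
We consider zero-sum games with a fixed horizon, control-affine dynamics and Lipschitz data, in which the Attacker's action set and terminal payoff depend on one of finitely many private types.
We prove that the private information is worthless from every initial state if and only if every average of the complete-information Values is a viscosity supersolution of the Isaacs equation in which the Attacker keeps only the actions common to the averaged types.
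If this test holds, one deterministic Defender strategy is optimal, to any accuracy, against all types.
If it fails, a short information-limiting phase earns a strict gain from an open set of states.
We then turn to a maximum speed known only to lie in an interval.
For a short interval, hiding the speed is worth exactly nothing when the complete-information solution is smooth and nondegenerate along the optimal plays.
Where the Defender must choose among smooth plans that cannot be hedged, and whose guarantees stay regular in the speed, an unknown speed is worth as much as its known mean, to first order.
Finally, if the Attacker has some influence at every state, deception is impossible for all payoffs exactly when the Hamiltonian of the slowest type is convex.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} games with complete information leave no room for misdirection.
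Equilibrium play depends on the current state alone, and a player who holds back only loses ground~\cite{isaacs}.

Shishika, Von Moll, Maity and Dorothy~\cite{source} showed that this changes once a capability is private.
In their game, two Attackers approach a Turret that does not know their top speed.
From some initial states they profit by moving slowly until the Turret has to commit to a capture order.
The authors offered the example as a first step toward the conditions under which such \emph{deception by motion} exists, and they suggested that their information-limiting strategies apply well beyond unknown speeds.

We give conditions that do not refer to a particular game.
They compare two losses.
While the type is hidden, the Defender must use one control against all types, and this costs it something.
To keep the type hidden, all types must use one control, and this costs the Attacker something.
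If the possible speeds differ by at most $\eps$, the Attacker's loss per unit time is typically of order $\eps$.
The Defender's is of order $\eps^2$ where the complete-information solution is smooth, and of order one near a dispersal surface at which its best plan changes with the speed.

For zero-sum games with a fixed horizon, control-affine dynamics and Lipschitz data, we obtain:
(i)~a necessary and sufficient condition for deception to exist from some initial state, valid for any finite family of compact convex action sets and with no smoothness of the Values (Theorem~\ref{thm:test});
(ii)~a proof that a small uncertainty in speed has value exactly zero at regular points, where the solution is smooth and nondegenerate along the optimal plays (Theorem~\ref{thm:regular});
(iii)~the first-order value of a small uncertainty in speed at dispersal points, under a no-hedging condition and a regularity condition on the plans (Theorem~\ref{thm:mean}); and
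(iv)~two results whose hypotheses concern only the data.
Among systems in which the Attacker always has some influence, Theorem~\ref{thm:convex} characterizes those that admit speed deception for some payoff.
For smooth nondegenerate systems with matched controls, Theorem~\ref{thm:matched} shows that (iii) applies at every state and (ii) at almost every state.
Discontinuous payoffs, such as the breach count in~\cite{source}, are outside our scope.

\subsection{Related Work}

\paragraph*{Concealed Capability}
The phenomenon found in~\cite{source} has since been studied in other games.
Mahapatra et al.~\cite{chauffeur} consider a Homicidal Chauffeur who responds to the largest evader speed seen so far.
They identify a region without deception and give numerical evidence of deception elsewhere.
We use the same response rule in Theorem~\ref{thm:regular}.
Wu et al.~\cite{wu} derive dilemma conditions for a planar reach-avoid game with two Attackers.
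Milzman and Maity~\cite{milzman} treat linear-quadratic games with two types by means of a pooling phase whose terminal cost is the average of the complete-information Values.
That average is also the central object here.

\paragraph*{Private Payoffs}
Cardaliaguet~\cite{card07,card09} characterized the Value in random strategies when the payoff is private and the action sets are public; see~\cite{ghimire} for state constraints.
When all types share one action set, his characterization already shows that this Value is linear in the prior exactly when condition (c) of Theorem~\ref{thm:test} holds.
Theorem~\ref{thm:test} adds private action sets, the equivalence with a single deterministic strategy, and the sufficiency of information-limiting play.

\paragraph*{Unknown Disturbance Levels}
Ganebny, Kumkov and Patsko~\cite{ganebny} design feedback for a disturbance of unknown level from a nested family of stable bridges.
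Serkov~\cite{serkov} studies minimax regret under dynamic disturbances.
Our question is when the complete-information Value can be attained for all levels at once.

\paragraph*{Tools}
We borrow proximal aiming from~\cite{ks,cls}.
The use of an exponential potential to meet several objectives at once comes from approachability and online learning~\cite{blackwell,cbl}.
The second-order value of a small amount of information in smooth decision problems goes back to Radner and Stiglitz~\cite{radner}.

\section{Preliminaries}
We first set up the game and then say what counts as deception.

\subsection{Problem Formulation}
A Defender and an Attacker, either of which may be a team, control
\begin{equation}\label{eq:dyn}
\dot x=f(x)+B(x)u+C(x)v,\qquad x\in\R^n,
\end{equation}
until a fixed time $T$.
The Attacker has a private type $\theta\in\Theta$ and uses $v\in\A_\theta$.
The Defender uses $u\in U$.
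The Attacker maximizes $J_\theta=g_\theta(x(T))$ and the Defender minimizes it.
We write $y=(t,x)$ and take initial points in $Q=(0,T)\times\R^n$.
Time-varying coefficients are included by appending time to the state.

\begin{assumption}
The maps $f,B,C$ are bounded and Lipschitz, and each $g_\theta$ is Lipschitz.
The sets $U$ and $\A_\theta$ are nonempty, compact and convex.
The set $\Theta$ is finite, except for the speed intervals of Sec.~\ref{sec:speed}.
\end{assumption}

A Defender strategy $\beta$ is a nonanticipative map from Attacker controls to Defender controls.
It does not depend on $\theta$, and no inference rule is imposed on it.
A strategy $\alpha$ of type $\theta$ comes with a finite partition of time, and chooses an $\A_\theta$-valued control on each step from the Defender's control before that step.
Each pair $(\alpha,\beta)$ determines a unique play.
The Defender strategies that we construct use only past observations, while the Attacker's guarantees hold even against a Defender that reacts instantly.

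\subsection{Dilemma and Deception}
The complete-information Value is $V_\theta(y)=\inf_\beta\sup_\alpha J_\theta$.
The Defender's \emph{regret} is
\begin{equation}
R(y)=\inf_\beta\max_{\theta}\Big[\sup_\alpha J_\theta(\alpha,\beta)-V_\theta(y)\Big].
\end{equation}
For a prior $\mu$ on $\Theta$, define
\begin{align}
M_\mu(y)&=\textstyle\sum_\theta\mu_\theta V_\theta(y),\\
\Vlo(y,\mu)&=\sup_{(\alpha_\theta)}\inf_\beta\textstyle\sum_\theta\mu_\theta J_\theta(\alpha_\theta,\beta),\\
\Vup(y,\mu)&=\inf_\beta\sup_{(\alpha_\theta)}\textstyle\sum_\theta\mu_\theta J_\theta(\alpha_\theta,\beta).
\end{align}
Thus $M_\mu$ is the expected payoff if the type is announced, and $\Vlo$ is what the Attacker can secure against a Defender who knows the strategy of every type.
Any Value in random strategies lies between $\Vlo$ and $\Vup$.
Since each type can secure its own Value (Sec.~\ref{sec:complete}),
\begin{equation}\label{eq:chain}
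M_\mu\le\Vlo\le\Vup\le M_\mu+R .
\end{equation}

\begin{definition}
The Defender \emph{faces a dilemma} at $y$ if $R(y)>0$.
\emph{Deception pays} at $y$ if $\Vlo(y,\mu)>M_\mu(y)$ for some prior $\mu$.
\end{definition}

If $R(y)>0$, the Defender can win each Game of Kind $\{J_\theta\le V_\theta(y)+R(y)/2\}$ when it knows $\theta$, but no single strategy wins them all.
This is the kind of dilemma studied in~\cite{source}.

For nonempty $S\subset\Theta$, let $\A_S=\bigcap_{\theta\in S}\A_\theta$.
Following~\cite{source}, a phase of play is \emph{information limiting} for $S$ if all types in $S$ use the same feedback, with values in $\A_S$.

\subsection{Unknown Speed}\label{sec:speed}
In the \emph{speed model}, the type is a number $\nu$ in an interval $I=[\nu_-,\nu_+]$ with $0<\nu_-<\nu_+$.
All types have the same payoff $g$, and $\A_\nu=\nu\A$, where $\A$ is compact and convex with $0$ in its interior.
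For a team with simple motion, $\A$ is a product of disks.

We write $V(y,\nu)$ for the Value and $R(y,I)$ for the regret over $I$.
Priors have finite support, and $\nu_\mu$ denotes the mean of $\mu$.
Rescaling $v$ and applying Gronwall's inequality shows that $V$ is Lipschitz in $\nu$ on bounded ranges of speeds; call the constant $L_V$.
A faster type can copy a slower one.
Hence, for a finite grid $\Theta\subset I$ containing both endpoints,
\begin{equation}\label{eq:grid}
R(y,I)\le R(y,\Theta)+L_V\operatorname{mesh}(\Theta).
\end{equation}

\section{Complete-information Game}\label{sec:complete}
This section collects the facts about Isaacs equations that we need and turns them into strategies.
Define
\begin{align}
H_D(x,p)&=\min_{u\in U}\,p\cdot(f(x)+B(x)u),\\
h_S(x,p)&=\max_{v\in\A_S}\,p\cdot C(x)v,\qquad H_S=H_D+h_S,
\end{align}
and write $h_\theta,H_\theta$ when $S=\{\theta\}$.
In the speed model, $H_\nu=H_D+\nu h$, where $h(x,p)=\max_{v\in\A}p\cdot C(x)v\ge0$.

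Let $D^-W$ and $D^+W$ be the Fr\'echet sub- and superdifferentials in $y$.
Their elements are written $(q,p)$, with $q$ the time component.
A Lipschitz function $W$ on $\overline Q$ is a \emph{supersolution} for $H$ if
\begin{equation}
q+H(x,p)\le0\quad\text{for all }y\in Q,\ (q,p)\in D^-W(y).
\end{equation}
It is a \emph{subsolution} if $q+H(x,p)\ge0$ on $D^+W(y)$.
The Value $V_\theta$ is the unique Lipschitz function that is both for $H_\theta$ and equals $g_\theta$ at time $T$~\cite{es}.

A \emph{sampled feedback} reads the state at instants a period $\tau$ apart and holds its control in between.
The next lemma is standard~\cite{ks,cls}, and the Appendix proves it in the form used here.

\begin{lemma}\label{lem:aim}
Let $W$ be Lipschitz on $\overline Q$, and fix $S$ with $\A_S\ne\emptyset$, an initial point, and $\eta>0$.
The following hold for all small $\tau$, where $t_1<t_2$ are sampling instants.

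(a) If $W$ is a supersolution for $H_S$, the Defender has a sampled feedback such that $W(y(t_2))\le W(y(t_1))+\eta$ whenever it is used on $[t_1,t_2]$ and $v\in\A_S$ there.

(b) Suppose $q+H_S(x,p)\ge c$ for all $(q,p)\in D^+W(y)$ and all $y$ in an open set $O\subset Q$, and let $O'\subset O$ be compact.
The Attacker has an $\A_S$-valued sampled feedback such that
\[
W(y(t_2))\ge W(y(t_1))+c(t_2-t_1)-\eta
\]
whenever it is used on $[t_1,t_2]$ and the states sampled in $[t_1,t_2)$ lie in $O'$.
\end{lemma}

Part (b) with $W=V_\theta$ and $c=0$ shows that type $\theta$ can secure $V_\theta$ to any accuracy, uniformly over compact sets of starting points.
The next two lemmas are the building blocks for the two players.

\begin{lemma}\label{lem:pool}
Suppose the types in the support of $\mu$ have a common sampled feedback and a common stopping rule which, from $y$ and against every Defender control, stop at a point where $M_\mu\ge a$.
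Then $\Vlo(y,\mu)\ge a$.
\end{lemma}
\begin{proof}
Fix $\beta$.
Since $\beta$ is nonanticipative, the stopping point $y_1$ is the same for all types.
From $y_1$, each type secures $V_\theta(y_1)$ to any accuracy.
\end{proof}

\begin{lemma}\label{lem:track}
For each nonempty $S\subset\Theta$, let $\Psi_S$ be Lipschitz on $\overline Q$ and, if $\A_S\neq\emptyset$, a supersolution for $H_S$.
Suppose $\Psi_{S'}\le\Psi_S$ whenever $S'\subset S$.
Then for every $y_0\in Q$ and $\eta>0$, one Defender strategy ensures
\[
\Psi_{\{\theta\}}(T,x(T))\le\Psi_\Theta(y_0)+\eta
\]
for every $\theta$ and every $\A_\theta$-valued control.
\end{lemma}
\begin{proof}
At each sampling instant, let $S$ be the set of types whose action sets have contained $v$ at almost every earlier time.
The Defender uses the feedback of Lemma~\ref{lem:aim}(a) for $\Psi_S$, or any control if $\A_S=\emptyset$.
The set $S$ only shrinks, and it contains the true type.
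During a step that leaves $S$ unchanged, $v\in\A_S$ almost everywhere.

The play therefore splits into at most $|\Theta|$ stretches covered by Lemma~\ref{lem:aim}(a) and fewer than $|\Theta|$ other steps.
Each other step raises $\Psi_S$ by $O(\tau)$, and replacing $S$ by a subset does not raise it.
The total increase can thus be made smaller than $\eta$.
\end{proof}

\section{Existence of Deception}
We can now decide, from the complete-information Values alone, whether a game admits deception.

\begin{theorem}\label{thm:test}
For a finite set of types, the following are equivalent.
\begin{itemize}
\item[(a)] $R(y)=0$ for every $y\in Q$.
\item[(b)] $\Vlo(y,\mu)=M_\mu(y)$ for every $y\in Q$ and every prior $\mu$.
\item[(c)] For every prior $\mu$ whose support $S$ has $\A_S\ne\emptyset$, the average $M_\mu$ is a supersolution for $H_S$.
\end{itemize}
If the inequality in (c) fails at $\bar y$, then deception pays throughout a neighborhood of $\bar y$.
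The gain is achieved by one information-limiting phase followed by complete-information play.
\end{theorem}
\begin{proof}
By \eqref{eq:chain}, (a) implies (b).

Suppose (c) fails, so that $q+H_S(\bar x,p)>0$ for some $(q,p)\in D^-M_\mu(\bar y)$.
There is a $C^1$ function $\psi$ with $\psi\le M_\mu$ near $\bar y$, $\psi(\bar y)=M_\mu(\bar y)$ and $\nabla\psi(\bar y)=(q,p)$~\cite[Ch.~3]{cs}.
Choose $c>0$ and an open ball $O$ about $\bar y$ on which $\psi\le M_\mu$ and $\partial_t\psi+H_S(x,\nabla_x\psi)\ge c$.
Choose $\rho>0$ so that plays starting near $\bar y$ remain in a compact subset of $O$ for time $\rho$.
By Lemma~\ref{lem:aim}(b), a common $\A_S$-valued feedback leads from such a point $y$ to a point $y_1$ with
\[
M_\mu(y_1)\ge\psi(y_1)\ge\psi(y)+c\rho/2 .
\]
The right side exceeds $M_\mu(y)$ when $y$ is close to $\bar y$.
Lemma~\ref{lem:pool} shows that (b) fails, and it also gives the last two assertions.

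Now assume (c), and fix $y_0\in Q$ and $\eta>0$.
Define
\begin{equation}
\Psi_S(y)=\eta\log\sum_{\theta\in S}\exp\frac{V_\theta(y)-V_\theta(y_0)}{\eta}.
\end{equation}
These functions are Lipschitz and increase with $S$.
Given $y$, let $\mu$ be the prior on $S$ whose weights are proportional to the terms of this sum.
Its support is exactly $S$.
The log-sum-exp function is smooth and the $V_\theta$ are Lipschitz, so
\[
\Psi_S(y')-\Psi_S(y)=M_\mu(y')-M_\mu(y)+O(|y'-y|^2).
\]
Hence $D^-\Psi_S(y)=D^-M_\mu(y)$, and (c) makes $\Psi_S$ a supersolution for $H_S$ whenever $\A_S\ne\emptyset$.
Lemma~\ref{lem:track} gives one strategy with
\[
g_\theta(x(T))-V_\theta(y_0)\le\eta\log|\Theta|+\eta
\]
for all types.
Letting $\eta\to0$ proves (a).
\end{proof}

\begin{remark}[The Two Losses]
Suppose the $V_\theta$ are differentiable at $y$.
Put $p_\theta=\nabla_xV_\theta$ and $\bar p=\sum\mu_\theta p_\theta$, and suppress $x$.
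By the Isaacs equations, the inequality in (c) reads
\begin{equation}
H_D(\bar p)-\sum_\theta\mu_\theta H_D(p_\theta)\le\sum_\theta\mu_\theta h_\theta(p_\theta)-h_S(\bar p).
\end{equation}
Both sides are nonnegative.
The left side is the Defender's loss from using one control against all types.
The right side is the Attacker's loss from using one control for all types.
This is an exact form of the trade-off between informational and positional advantage described in~\cite{source}.
\end{remark}

Theorem~\ref{thm:test} also shows that information-limiting play detects every game with deception.
If any scheme, however elaborate or random, gains from some state, then $R$ is not identically zero.
A single deterministic information-limiting phase then gains from some, possibly different, state.

\section{No Dilemma Case}
From here on we work in the speed model and ask \emph{where} deception pays.
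This section shows that a short interval of speeds causes no loss at all if the optimal plays stay in a smooth region.

\begin{definition}[Regular Point]
The pair $(y_0,\bar\nu)$ is \emph{regular} if there are a relatively open set $N\subset\overline Q$ containing $y_0$, an interval $I_0$ with $\bar\nu$ in its interior, and a function $W$ on $N\times I_0$, continuous together with its gradient in $y$, such that the following hold with $p=\nabla_xW$.
\begin{itemize}
\item[R1)] $W\ge V$ and $\partial_tW+H_\nu(x,p)\le0$ on $N\times I_0$, and $W(y_0,\cdot)=V(y_0,\cdot)$ on $I_0$.
\item[R2)] The gradient $p(y,\nu)$, and some minimizer $u(y,\nu)$ of $p\cdot B(x)u$ over $U$, are Lipschitz in $\nu$ uniformly in $y$.
\item[R3)] $h(x,p(y,\nu))\ge c$ for a constant $c>0$.
\item[R4)] Some compact $N'\subset N$ contains every trajectory segment in $N$ that starts at $y_0$ and along which, almost everywhere, $u$ minimizes $p(y,\bar\nu)\cdot Bu$ over $U$ and $v$ maximizes $p(y,\bar\nu)\cdot Cv$ over $\bar\nu\A$.
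\end{itemize}
\end{definition}

The main case is $W=V$.
Then R1 is automatic, R3 says that speed always matters, and R4 says that the optimal plays from $y_0$ keep away from the singular surfaces.

\begin{theorem}\label{thm:regular}
If $(y_0,\bar\nu)$ is regular, then $R(y_0,I)=0$ for every sufficiently short interval $I$ containing $\bar\nu$.
\end{theorem}
\begin{proof}
Write $p_\nu=p(y,\nu)$ and $u_\nu=u(y,\nu)$.
Let $m\le\nu$, and suppose the Defender uses $u_m$ while $v\in m\A$.
By R1, the rate of change of $W(\cdot,\nu)$ is at most
\[
p_\nu\cdot B(u_m-u_\nu)-(\nu-m)h(x,p_\nu).
\]
Since $p_m\cdot B(u_m-u_\nu)\le0$, the first term is at most $(p_\nu-p_m)\cdot B(u_m-u_\nu)$.
By R2 and R3, there is a constant $\Lambda>0$ such that
\begin{equation}\label{eq:rate}
\tfrac{d}{dt}W(y,\nu)\le\Lambda(\nu-m)^2-c(\nu-m).
\end{equation}
This is nonpositive for $m\le\nu$ in $I$ once $|I|\le c/\Lambda$.

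Choose a compact $N''\subset N$ whose relative interior contains $N'$, and a finite grid $\Theta\subset I$ containing both endpoints.
At each sampling instant the Defender applies $u(y,m)$, where $m$ is the smallest grid speed consistent with the past.
At the first sampling instant at which the state $y_1$ is outside $N''$, it switches for good to a nearly optimal strategy against $\nu_+$.

Let the true type be $\nu\in\Theta$.
Suppose first that there is no switch.
Then \eqref{eq:rate} applies, up to an error that vanishes with $\tau$, in every step except the fewer than $|\Theta|$ steps in which $m$ changes.
As $\tau\to0$,
\[
g(x(T))\le W(T,x(T),\nu)\le V(y_0,\nu)+o(1).
\]

For plays with a switch, we claim that there is $\delta>0$ such that
\begin{equation}\label{eq:drop}
W(y_1,\bar\nu)\le W(y_0,\bar\nu)-\delta
\end{equation}
for all small $|I|$ and $\tau$, whatever the grid.
Otherwise, take plays violating \eqref{eq:drop} with $\delta,|I|,\tau\to0$.
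Along a subsequence, the switching times converge, the controls converge weakly, and the trajectories converge uniformly.
The limit solves \eqref{eq:dyn} with $u\in U$ and $v\in\bar\nu\A$.
It lies in $N''$ and ends outside $N'$, at a value of $W(\cdot,\bar\nu)$ no smaller than the initial one.

The Defender's controls in the sequence minimize $p(y,\bar\nu)\cdot Bu$ up to a uniformly vanishing error, so the limit control minimizes it almost everywhere.
By R1, along the limit,
\[
\tfrac{d}{dt}W(y,\bar\nu)\le p\cdot Cv-\bar\nu h(x,p)\le0 .
\]
Since $W(\cdot,\bar\nu)$ does not decrease overall, $v$ is a maximizer almost everywhere.
This contradicts R4 and proves \eqref{eq:drop}.

After a switch, the payoff is at most $V(y_1,\nu_+)+o(1)$, and
\[
V(y_1,\nu_+)\le W(y_1,\bar\nu)+L_V|I|\le V(y_0,\nu)-\delta+2L_V|I|.
\]
This is at most $V(y_0,\nu)$ for short $I$.
Thus $R(y_0,\Theta)=0$ for every grid, and \eqref{eq:grid} finishes the proof.
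\end{proof}

\section{Guaranteed Dilemma Case}
We now consider points at which several Defender plans tie, such as two capture orders.

\begin{definition}[Plans]
A \emph{family of plans} at $(\bar y,\bar\nu)$ consists of functions $W_k(y,\nu)$, indexed by a compact metric space $K$, such that
\begin{equation}
V(y,\nu)=\min_{k\in K}W_k(y,\nu)
\end{equation}
near $(\bar y,\bar\nu)$.
In that neighborhood, $W_k$ and its derivatives $(q_k,p_k,s_k)=(\partial_tW_k,\nabla_xW_k,\partial_\nu W_k)$ are required to be jointly continuous in $(k,y,\nu)$.
A plan is \emph{active} where it attains the minimum.
\end{definition}

The number $s_k$ is the sensitivity of plan $k$ to the Attacker's speed.
We use one condition for each player.
\begin{itemize}
\item[D)] \emph{No hedging.} For every probability measure $\pi$ on the plans active at $(\bar y,\bar\nu)$ under which $s_k(\bar y,\bar\nu)$ is not almost surely constant,
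\begin{equation}\label{eq:D}
\textstyle\int q_k\,d\pi+H_{\bar\nu}\big(\bar x,\int p_k\,d\pi\big)>0\quad\text{at }(\bar y,\bar\nu).
\end{equation}
\item[E)] \emph{Regular continuation.} There are $L>0$ and an interval $I_0$ around $\bar\nu$ such that each $W_k$ extends to a Lipschitz function on $\overline Q\times I_0$ for which $s_k$ exists and is $L$-Lipschitz in $(y,\nu)$. For each $\nu\in I_0$, $W_k(\cdot,\nu)$ is a supersolution for $H_\nu$ and $W_k(T,\cdot,\nu)\ge g$.
\end{itemize}
The left side of \eqref{eq:D} is never negative, because an average of active gradients is a supergradient of $V(\cdot,\bar\nu)$.
So D asks only for strictness: the Defender cannot keep plans of different sensitivities open at no cost.

\begin{theorem}[Mean-Speed Law]\label{thm:mean}
Suppose there is a family of plans at $(\bar y,\bar\nu)$.
Let $\mu$ be any prior on an interval $I$ of length $\eps$.

(a) If D holds, then for every $\eta>0$ there is a neighborhood of $(\bar y,\bar\nu)$ such that, whenever it contains $\{y\}\times I$,
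\begin{equation}
\Vlo(y,\mu)\ge V(y,\nu_\mu)-\eta\eps .
\end{equation}
An information-limiting phase of duration $O(\eps)$ suffices, with a constant depending on $\eta$.

(b) If E holds and $\{y\}\times I$ is close enough to $(\bar y,\bar\nu)$, then
\begin{equation}
\Vup(y,\mu)\le V(y,\nu_\mu)+L\operatorname{Var}(\mu).
\end{equation}
\end{theorem}

Under both conditions, $\Vlo$ and $\Vup$ equal $V(y,\nu_\mu)+o(\eps)$.
The gain from deception is then, to first order, the Jensen gap $V(y,\nu_\mu)-M_\mu(y)$.

For example, let the speeds $\bar\nu\pm\delta$ be equally likely, and let $s_{\max}$ and $s_{\min}$ be the extreme sensitivities of the plans active at $(\bar y,\bar\nu)$.
These are the left and right derivatives of $V(\bar y,\cdot)$ at $\bar\nu$, so
\begin{equation}\label{eq:gain}
\Vlo(\bar y,\mu)-M_\mu(\bar y)=\frac{s_{\max}-s_{\min}}{2}\,\delta+o(\delta),
\end{equation}
and the same holds for $\Vup$.
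Under D alone, \eqref{eq:gain} holds as a lower bound.

\subsection{Attacker Forcing a Commitment}
The types imitate the mean type, with a small bias that pushes the state out of the region where the Defender is undecided.

\begin{proof}[Proof of Theorem~\ref{thm:mean}(a)]
Fix $\kappa\in(0,1)$ and define
\[
\Gamma=V(\cdot,\nu_\mu)-M_\mu,\qquad Z=(1-\kappa)V(\cdot,\nu_\mu)+\kappa M_\mu .
\]
Then $|\Gamma|\le L_V\eps$ and
\begin{equation}\label{eq:Z}
Z=V(\cdot,\nu_\mu)-\kappa\Gamma=M_\mu+(1-\kappa)\Gamma .
\end{equation}

We first show that there is $c>0$, independent of $I$ and $\mu$, such that
\begin{equation}\label{eq:strict}
q+H_{\nu_-}(x,p)\ge c\quad\text{for all }(q,p)\in D^+Z(y)
\end{equation}
whenever $\Gamma(y)>\kappa\eps$ and $\{y\}\times I$ is close enough to $(\bar y,\bar\nu)$.

The function $Z$ is a minimum, over tuples of plans, of functions with jointly continuous gradients.
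The superdifferential of such a minimum is the convex hull of the active gradients~\cite[Thm.~3.4.4]{cs}.
Hence each $(q,p)\in D^+Z(y)$ has the form
\[
(q,p)=\textstyle\int(q_k,p_k)(y,\nu)\,d\pi(k,\nu).
\]
Here $\pi$ is a probability measure on pairs such that $k$ is active at $(y,\nu)$, and its $\nu$-marginal is $(1-\kappa)\delta_{\nu_\mu}+\kappa\mu$.
For each such pair, uniform continuity of $s_k$ gives
\[
V(y,\nu_\mu)\le W_k(y,\nu_\mu)=V(y,\nu)+(\nu_\mu-\nu)s_k(y,\nu)+o(\eps),
\]
with a uniform error.
Integrate against $\pi$, and put $\bar s=\int s_k\,d\pi$.
The $\nu$-marginal has mean $\nu_\mu$, so
\[
\kappa\Gamma(y)\le\textstyle\int(\nu_\mu-\nu)(s_k-\bar s)\,d\pi+o(\eps).
\]
If $\Gamma(y)>\kappa\eps$, it follows that
\begin{equation}\label{eq:spread}
\textstyle\int|s_k-\bar s|\,d\pi\ge\kappa^2-o(1).
\end{equation}

If no $c$ worked, there would be a sequence of such data with $y\to\bar y$, $I\to\{\bar\nu\}$ and $\limsup\,[q+H_{\nu_-}(x,p)]\le0$.
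A weak limit of the measures $\pi$ is supported on plans active at $(\bar y,\bar\nu)$.
By \eqref{eq:spread}, $s_k$ is not constant under the limit, and yet \eqref{eq:D} fails for it.
This contradiction proves \eqref{eq:strict}.

Now let all types use the $\nu_-\A$-valued feedback of Lemma~\ref{lem:aim}(b) for $Z$.
Take $O$ to be the part of a small open ball about $\bar y$ where $\Gamma>\kappa\eps$, and $O'$ the part of a smaller closed ball where $\Gamma\ge2\kappa\eps$.
The phase stops at the first sampling instant with $\Gamma<2\kappa\eps$, or after time $L_V\eps/c$, whichever comes first.
For $y$ near $\bar y$ and small $\eps$, the play remains in the smaller ball.

Let $y_1$ be the stopping point and $\eta'$ the error in Lemma~\ref{lem:aim}.
In the first case, $Z(y_1)\ge Z(y)-\eta'$ and $\Gamma(y_1)<2\kappa\eps$.
In the second, $Z(y_1)\ge Z(y)+L_V\eps-\eta'$ and $\Gamma(y_1)\le L_V\eps$.
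In both cases \eqref{eq:Z} yields
\begin{align*}
M_\mu(y_1)&\ge Z(y)-2\kappa\eps-\eta'\\
&\ge V(y,\nu_\mu)-(L_V+2)\kappa\eps-\eta' .
\end{align*}
Choose $\kappa$ with $(L_V+2)\kappa<\eta$, take $\eta'$ small, and apply Lemma~\ref{lem:pool}.
\end{proof}

\subsection{Defender Limiting the Loss}
The Defender commits to the best plan for the mean speed and carries it out for all speeds at once.

\begin{proof}[Proof of Theorem~\ref{thm:mean}(b)]
Call the initial point $y_0$, and let $k$ be active at $(y_0,\nu_\mu)$.
Define
\[
z(\nu)=V(y_0,\nu_\mu)+s_k(y_0,\nu_\mu)(\nu-\nu_\mu)+L(\nu-\nu_\mu)^2
\]
and $\Phi(y,\nu)=W_k(y,\nu)-z(\nu)$.
By E, we have $\Phi(y_0,\cdot)\le0$, and $\Phi(y,\cdot)$ is $L$-strongly concave for every $y$.
Let $\Theta$ be the support of $\mu$.
For nonempty $S\subset\Theta$, put
\[
\Psi_S(y)=\max\{\Phi(y,\nu):\ \min S\le\nu\le\nu_+\}.
\]
These functions are Lipschitz and increase with $S$.

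Let $\nu^*$ be the maximizer at $y$.
For every $y'$ and every $\nu\in[\min S,\nu_+]$, strong concavity at $y$ and the Lipschitz bound on $s_k$ give
\begin{align*}
\Phi(y',\nu)-\Phi(y',\nu^*)&\le-\tfrac L2(\nu-\nu^*)^2+L|y'-y||\nu-\nu^*|\\
&\le\tfrac L2|y'-y|^2 .
\end{align*}
Thus $0\le\Psi_S(y')-\Phi(y',\nu^*)\le\frac L2|y'-y|^2$, and the functions $\Psi_S$ and $W_k(\cdot,\nu^*)$ have the same subdifferential at $y$.
Since $H_S=H_{\min S}\le H_{\nu^*}$, the function $\Psi_S$ is a supersolution for $H_S$.

We have $\Psi_\Theta(y_0)\le0$ and $\Psi_{\{\nu\}}(T,x)\ge g(x)-z(\nu)$.
By Lemma~\ref{lem:track}, one strategy holds every type $\nu\in\Theta$ to $z(\nu)$, to any accuracy.
The $\mu$-average of $z$ is $V(y_0,\nu_\mu)+L\operatorname{Var}(\mu)$.
\end{proof}

\section{Conditions on the Data}
The results so far are stated in terms of the complete-information solution.
The two theorems of this section do not require it.

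\subsection{Systems that Admit Deception}

\begin{theorem}\label{thm:convex}
In the speed model, suppose $C(x)\ne0$ for all $x$.
Then $R(\cdot,I)\equiv0$ for every Lipschitz payoff if and only if $H_{\nu_-}(x,\cdot)$ is convex for every $x$.
If convexity fails, there is a payoff, a minimum of two affine functions, for which deception pays from some state with two arbitrarily close speeds in $I$.
\end{theorem}
\begin{proof}
Suppose $H_{\nu_-}$ is convex in $p$.
Since $h$ is convex, so is $H_m$ for each $m\in I$.
Let $m$ be the smallest speed in the support of $\mu$.
For $\nu\ge m$, the function $V(\cdot,\nu)$ satisfies $\partial_tV+H_m(x,\nabla_xV)\le0$ almost everywhere, because $H_m\le H_\nu$.
By convexity, so does $M_\mu$.
Every element of $D^-M_\mu(y)$ is a convex combination of limits of gradients, which may be taken outside any null set~\cite[Thm.~2.5.1]{clarke}.
Hence $M_\mu$ is a supersolution for $H_m$.
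Theorem~\ref{thm:test} and \eqref{eq:grid} give $R(\cdot,I)\equiv0$.

Conversely, suppose $H_{\nu_-}(\bar x,\cdot)$ is not convex.
Then neither is $H=H_{\bar\nu}(\bar x,\cdot)$ for some $\bar\nu$ in the interior of $I$.
Choose a segment on which $H$ exceeds its chord somewhere.
After a perturbation, its line is not contained in the proper subspace $\ker C(\bar x)^\top$, which is the zero set of $h(\bar x,\cdot)$.
Shrink the segment to a maximal piece $[p_0,p_1]$ on whose interior $H$ exceeds the chord.
Then $h(\bar x,\cdot)$ is positive at one endpoint at least, say $p_1$.

By homogeneity, $H(ap_0+bp_1)>aH(p_0)+bH(p_1)$ for all $a,b>0$.
We may therefore rescale $p_1$ so that $h(\bar x,p_0)\ne h(\bar x,p_1)$.
With $p_\lambda=(1-\lambda)p_0+\lambda p_1$, we have
\[
d(\lambda)\triangleq H(p_\lambda)-(1-\lambda)H(p_0)-\lambda H(p_1)>0,\quad 0<\lambda<1.
\]

Freeze $f,B,C$ at $\bar x$ and take $g(x)=\min\{p_0\cdot x,\,p_1\cdot x\}$.
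For a concave payoff and a Hamiltonian independent of $x$, the Value is given by Hopf's formula~\cite{be}, which here reads
\[
V(y,\nu)=\min_{0\le\lambda\le1}\big[p_\lambda\cdot x+(T-t)H_\nu(\bar x,p_\lambda)\big].
\]
The brackets form a family of plans.
Choose a point $(T-\sigma,\xi)\in Q$ at which plans $0$ and $1$ tie for the speed $\bar\nu$.
Since $d>0$, they are the only active plans, and the left side of \eqref{eq:D} is $d(\lambda)$.
Their sensitivities $\sigma h(\bar x,p_0)$ and $\sigma h(\bar x,p_1)$ differ.
By the lower bound in \eqref{eq:gain}, the frozen game has a gain $\Vlo-M_\mu=G>0$ for equally likely speeds $\bar\nu\pm\delta$, for each small $\delta$.

Finally, play the original system with payoff $g(x-\bar x)$ from $(T-\rho\sigma,\bar x+\rho\xi)$.
Rescaling time matches its controls and strategies with those of the frozen game.
For all controls, $x(T)-\bar x$ is $\rho$ times the frozen terminal state, up to $O(\rho^2)$.
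Since $g$ is positively homogeneous, $\Vlo-M_\mu=\rho G+O(\rho^2)$, which is positive for small $\rho$.
\end{proof}

\begin{remark}
Suppose the Defender can steer a coordinate that the Attacker's control does not enter, as a Turret steers its own angle.
If $p$ is the corresponding coordinate vector, then $H_\nu(x,p)+H_\nu(x,-p)<0$, so $H_\nu$ is not convex.
Every such system with $C(x)\neq0$ admits speed deception for some payoff.
\end{remark}

\subsection{Matched Controls}
When both players act through the same channel, the hypotheses of Theorems~\ref{thm:regular} and~\ref{thm:mean} can be verified once and for all.

\begin{theorem}\label{thm:matched}
Let $\dot x=f(x)+C(x)(u+v)$, with $U=\A$ the unit ball of $\R^n$.
Suppose $f$, $C$ and $C^{-1}$ are bounded, $f,C,g$ are twice continuously differentiable with bounded first and second derivatives, and $\inf|\nabla g|>0$.

(a) If $\nu_-\ge1$, then $R(\cdot,I)\equiv0$.

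(b) If $0<\bar\nu<1$, then both bounds of Theorem~\ref{thm:mean}, and hence \eqref{eq:gain}, hold at every $\bar y\in Q$.

(c) If $0<\bar\nu<1$ and $0<t<T$, then for almost every $x$ we have $R((t,x),I)=0$ for all sufficiently short $I$ containing $\bar\nu$.
\end{theorem}
\begin{proof}
Here $H_\nu=p\cdot f-(1-\nu)|C^\top p|$, so (a) follows from Theorem~\ref{thm:convex}.

For $\nu<1$, this is also the Hamiltonian of the problem of minimizing $g(x(T))$ subject to $\dot x=f+(1-\nu)Ce$ with $|e|\le1$.
By uniqueness, $V=\min_eW_e$, where $W_e(y,\nu)$ is the payoff of the open-loop control $e$.
The gradient $p_e=\nabla_xW_e$ is the adjoint variable.
It solves a linear equation with bounded coefficients and terminal value $\nabla g$, so it is bounded above and away from zero.
By Pontryagin's principle, an optimal control equals $-C^\top p/|C^\top p|$ along a solution of
\begin{equation}\label{eq:ham}
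\dot x=\nabla_pH_\nu,\quad\dot p=-\nabla_xH_\nu,\quad p(T)=\nabla g(x(T)).
\end{equation}
Optimal controls, extended as constants to earlier times, therefore have a common Lipschitz constant.

Let $K$ be the set of all controls on $[0,T]$ with that Lipschitz constant.
It is compact in the uniform norm.
For $e\in K$,
\[
q_e=-p_e\cdot\big(f+(1-\nu)Ce(t)\big),\qquad s_e=-\int_t^Tp\cdot Ce\,dt',
\]
where the integral is taken along the trajectory.
By Gronwall's inequality, $W_e,q_e,p_e,s_e$ are Lipschitz in $(e,y,\nu)$.
Also $q_e+H_\nu(x,p_e)\le0$ and $W_e(T,\cdot,\nu)=g$.
So the $W_e$ form a family of plans satisfying E.

An active plan has $q_e=-H_{\bar\nu}(\bar x,p_e)$.
The left side of \eqref{eq:D} is therefore
\[
(1-\bar\nu)\Big(\textstyle\int|C^\top p_e|\,d\pi-\big|\int C^\top p_e\,d\pi\big|\Big).
\]
It vanishes only if almost all $p_e$ lie on one ray.
The differential equations in \eqref{eq:ham} have unique solutions and are invariant under positive scaling of $p$.
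Such plans thus have the same trajectory and control after $\bar t$, and hence the same $s_e$.
This proves D, and (b) follows.

For (c), let $X(w,\nu)$ be the state at time $t$ of the solution of \eqref{eq:ham} with $x(T)=w$.
This map is continuously differentiable.
By the theorems of Sard and Rademacher, almost every $x$ is both a regular value of $X(\cdot,\bar\nu)$ and a point of differentiability of $V(t,\cdot,\bar\nu)$.
Fix such an $x$.
Every active plan has $p_e=\nabla_xV$, so the optimal trajectory is unique.
Call its endpoint $\bar w$.

By compactness of $K$, the optimal endpoints for $\nu$ near $\bar\nu$ are near $\bar w$.
They solve $X(w,\nu)=x$, so the implicit function theorem makes them a continuously differentiable function of $\nu$.
The optimal control $e^\nu$ is then Lipschitz in $\nu$ in the uniform norm.
The function $W(y,\nu)=W_{e^\nu}(y,\nu)$ satisfies R1--R3 with $N=\overline Q$ and $u=-C^\top p/|C^\top p|$.
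Condition R4 holds because the reachable set is bounded.
Theorem~\ref{thm:regular} now gives (c).
\end{proof}

\section{Examples}

\subsection{The Turret}
Consider the following Game of Degree in the geometry of~\cite{source}.
A Turret at angle $\phi_T$ turns at rate at most $1$.
Two Attackers at polar positions $(r_i,\phi_i)$, with $r_i>1$ and common top speed $\nu<1$, approach the unit circle.
Each scores its angular separation from the Turret when it breaches, or zero if it never breaches.
The payoff is the smaller score.

Where it is positive, the one-on-one Value is~\cite{circular,source}
\[
W_i=|\phi_i-\phi_T|+F(1;\nu)-F(r_i;\nu),
\]
with $F(r;\nu)=\sqrt{(r/\nu)^2-1}-\cos^{-1}(\nu/r)$.
Take a state with $\phi_1-\phi_T$ and $\phi_T-\phi_2$ in $(0,\pi)$ and $W_1=W_2>0$ at the speed $\bar\nu$.
Nearby $V=\min\{W_1,W_2\}$, since each Attacker secures its own $W_i$ and the Turret can hold either one to it.

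The gradient of $W_i$ in the position of Attacker $i$ has length $1/\nu$, and $\partial W_1/\partial\phi_T=-\partial W_2/\partial\phi_T=-1$.
For weights $(\lambda,1-\lambda)$, the left side of \eqref{eq:D} is $1-|1-2\lambda|$, so D holds.
The terminal time is free in this game.
However, the proof of Theorem~\ref{thm:mean}(a) uses only the motion near the initial state and complete-information play afterwards, so it applies unchanged.
The matching upper bound is immediate, because the Turret's optimal one-on-one law, turning toward the chosen Attacker, does not involve $\nu$.

Differentiating $F$ gives $s_i=T_i/\bar\nu$, where
\[
T_i=\big(\sqrt{r_i^2-\bar\nu^2}-\sqrt{1-\bar\nu^2}\big)/\bar\nu
\]
is the time to breach of Attacker $i$.
For equally likely speeds $\bar\nu\pm\delta$, deception is therefore worth
\begin{equation}
\frac{|T_1-T_2|}{2\bar\nu}\,\delta+o(\delta).
\end{equation}

\subsection{A Singularity Later in the Play}
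Smoothness at the initial state alone does not exclude deception.
Let $\dot x_1=a(t)u$ and $\dot x_2=b(t)v$, with $|u|\le1$, $|v|\le\nu$ and $g=\max\{x_1+x_2,-x_1\}$.
The weights $a,b\ge0$ are Lipschitz, $a$ vanishes after a time $t_1$, and
\[
\textstyle\int_{t_0}^{t_1}b=\gamma<1,\qquad\int_{t_1}^Tb=1 .
\]
Put $Y_\nu=x_2(t_0)+(1+\gamma)\nu$, and let $\int_{t_0}^{t_1}a$ be large enough for the Defender to reach $x_1=-Y_\nu/2$ for all speeds considered.
Doing so holds the payoff to $Y_\nu/2$.
Since $g\ge x_2/2$, it follows that $V=Y_\nu/2$, which is affine in the state and the speed.

Let the speeds $\nu$ and $\nu+\eps$ be equally likely.
Both types use $v=\nu$ until $t_1$ and their full speed afterwards.
Whatever final $x_1$ the Defender chooses, the expected payoff is at least
\[
\tfrac12(-x_1)+\tfrac12(x_1+Y_\nu+\eps)=M_\mu+\tfrac14(1-\gamma)\eps .
\]
The gain is of first order on an open set of initial states, although the Jensen gap is zero.
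Theorem~\ref{thm:regular} therefore needs regularity along the whole play, and condition E cannot be dropped from Theorem~\ref{thm:mean}(b).

\section{Conclusion}
In fixed-horizon Lipschitz games with finitely many types, deception exists exactly when some average of the complete-information Values violates the Isaacs inequality for the common action set.
Information-limiting play is then enough to exploit it.
A small uncertainty in speed is worthless at regular points.
At dispersal points satisfying D and E it is worth the Jensen gap of the Value, to first order.
We have not determined the first-order gain when a singular surface is met later in the play, and barriers, across which the Value jumps, need a separate treatment.

\section*{APPENDIX}
\subsection*{Proof of Lemma~\ref{lem:aim}}
Let $\ell$ be a Lipschitz constant of $W$, put $\lambda=\sqrt\tau$, and define
\[
W^\lambda(y)=\min_{\hat y\in\overline Q}\Big[W(\hat y)+\frac{|y-\hat y|^2}{2\lambda}\Big].
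\]
A minimizer $\hat y=(\hat t,\hat x)$ satisfies $|y-\hat y|\le2\ell\lambda$, and $|W^\lambda-W|=O(\lambda)$.
If $\hat y\in Q$, then $(q,p)=(y-\hat y)/\lambda$ belongs to $D^-W(\hat y)$ and has norm at most $2\ell$.
For small $\tau$, this is the case at every point of the play outside a final stretch of length $O(\lambda)$.

At a sampled state $y$, the Defender holds a control that minimizes $p\cdot B(\hat x)u$.
Let $y'$ be the next sampled state.
Using $\hat y$ as a competitor in the definition of $W^\lambda(y')$, we find, for $v\in\A_S$,
\begin{align*}
W^\lambda(y')-W^\lambda(y)&\le(q,p)\cdot(y'-y)+\frac{|y'-y|^2}{2\lambda}\\
&\le\tau\,[q+H_S(\hat x,p)]+O(\tau\lambda).
\end{align*}
The bracket is nonpositive.
Summing over the steps, and using the Lipschitz bound on the final stretch, shows that $W$ rises by at most $O(\lambda)$.
This proves (a).

For (b), use $\max_{\hat y}[W(\hat y)-|y-\hat y|^2/(2\lambda)]$ instead.
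If $y\in O'$ and $\tau$ is small, a maximizer lies in $O$, and $(q,p)=(\hat y-y)/\lambda\in D^+W(\hat y)$.
The Attacker holds a control that maximizes $p\cdot C(\hat x)v$ over $\A_S$.
The same computation, with the inequalities reversed, shows that each step gains at least $c\tau-O(\tau\lambda)$ against every Defender control. \qed

\end{document}
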